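\documentclass{scrartcl}

\usepackage[english]{babel}
\usepackage{mathtools,amssymb,amsthm,mathpazo,enumitem}
\setenumerate{label=\textup{(\alph*)}}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{Horizon-independent convergence rates for ensemble-based vaccination scheduling in closed epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract.}
We ask how the number of scenarios needed to schedule vaccination under uncertainty depends on the planning horizon and on the population size. We treat SEIR models without births and natural deaths, with $m$ groups, vaccination rates in $[0,\bar u]$, a disease burden normalized to $[0,1]$, and a quadratic control cost with weight $\alpha$. With $N$ scenarios, the optimal value of the sample average approximation has mean error at most $C\sqrt{m\ln(2+\alpha m\bar u)/N}$. The constant $C$ is absolute: the bound holds for every horizon, population, and parameter distribution. The proof uses monotonicity in place of Lipschitz continuity, and it also gives the exact order of the worst-case bias for all bounded losses that decrease with the cumulative control. No such bound holds uniformly over the feasible controls. For one group, rates in a fixed, sufficiently large box, and a small initial prevalence $\eta$, the worst-case uniform error has exact order $\min\{1,\sqrt{\ln\ln(1/\eta)/N}\}$.

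\medskip
\noindent\textbf{AMS subject classifications.} 90C15, 49K45, 92D30, 62C20\par}

\section{Introduction}
\label{sec:intro}

This manuscript concerns the risk-neutral scheduling problem
\begin{equation}
\label{eq:problem}
v^*\coloneqq\inf_{u\in\cU}J(u),\qquad J(u)\coloneqq\E[T(u,\xi)]+\psi(u),
\end{equation}
where $t_f,\bar u,\alpha>0$,
\[
\cU\coloneqq\{u\in L^2(0,t_f;\mathbb{R}^m)\colon 0\le u_j\le\bar u\text{ for all }j\},
\qquad \psi(u)\coloneqq(\alpha/2)\|u\|_{L^2}^2,
\]
and $\xi$ is a random element of a measurable space $\Xi$. Our main example is the closed SEIR model with groups $j=1,\dots,m$ and vaccination rates $u_j$,
\begin{equation}
\label{eq:seir}
\dot S_j=-\lambda_jS_j-u_jS_j,\quad
\dot E_j=\lambda_jS_j-\nu_jE_j,\quad
\dot I_j=\nu_jE_j-\gamma_jI_j,\quad
\lambda_j=\sum_{l=1}^mc_{jl}I_l.
\end{equation}
Here $\xi$ collects the rates $c_{jl}\ge0$ and $\nu_j,\gamma_j>0$ and the nonnegative initial states. The integrand is the normalized disease burden
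\begin{equation}
\label{eq:burden}
T(u,\xi)\coloneqq\frac1B\sum_{j=1}^m\int_0^{t_f}I_j(t)\dd t,
\quad\text{where}\quad
\sup_{\xi\in\Xi}\sum_{j=1}^m\frac{(S_j+E_j+I_j)(0)}{\gamma_j}\le B<\infty.
\end{equation}
Thus costs and errors are measured in units of a bound $B>0$ on the burden of an epidemic that infects everybody.

Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$, the sample average approximation (SAA) of \eqref{eq:problem} is
\begin{equation}
\label{eq:saa}
\widehat v_N^*\coloneqq\inf_{u\in\cU}\widehat J_N(u),\qquad
\widehat J_N(u)\coloneqq\frac1N\sum_{i=1}^NT(u,\xi^i)+\psi(u).
\end{equation}

Melnikov and Milz \cite[Thm.\ 6.1]{MM} prove that $\E|\widehat v_N^*-v^*|\le\mathrm{Const}\,(1+\alpha^{-1/2})N^{-1/2}$ for general control-affine systems, and they test this rate on an SEIR vaccination problem \cite[sect.\ 8.2]{MM}. Their constant comes from Gronwall's inequality and grows exponentially with $t_f$. Epidemics do amplify perturbations exponentially, and in a larger population they do so for longer. We therefore ask whether a longer campaign or a larger population requires more scenarios.

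We answer this question for closed epidemics. For $m=1$, \eqref{eq:seir} is the model of \cite{MM} with zero birth and natural death rates. The simulations in \cite{MM} use positive values of these two rates, and our results do not cover that case.

\subsection{Contributions}

Let $\Psi\coloneqq(\alpha/2)m\bar u^2t_f$ be the cost of the maximal schedule, and set
\[
R_N(x)\coloneqq\min\big\{1,\;x,\;\sqrt{m\ln(1+x)/N}\big\}.
\]

\begin{enumerate}[wide,label=\textbf{(\alph*)}]
\item For \eqref{eq:seir}--\eqref{eq:burden} and every distribution of $\xi$, we prove
\begin{equation}
\label{eq:main}
\E|\widehat v_N^*-v^*|\le C\sqrt{\frac{m\ln(2+\alpha m\bar u)}{N}}
\end{equation}
with an absolute constant $C$. The right-hand side does not involve the horizon, the epidemiological rates, or the initial states, and it stays bounded as $\alpha\to0$. It also bounds the mean suboptimality of SAA solutions after an explicit rounding.

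\item Let $T$ be any $[0,1]$-valued integrand that decreases with the cumulative control. It may be discontinuous, as in stochastic network epidemics. We show that
\[
0\le v^*-\E[\widehat v_N^*]\le CR_N(\Psi).
\]
Over this class of integrands, the order $R_N(\Psi)$ is exact for all $N$, $m$, $\alpha$, $\bar u$, and $t_f$. It is also the order of the minimax suboptimality among all methods that use $N$ samples.

\item Consider \eqref{eq:seir} with $m=1$, $\bar u=1$, initial state $(1,\eta,\eta)$ for small $\eta$, and rates in $[1/\Gamma,\Gamma]$ for a fixed $\Gamma\ge12$. In the worst case over horizons and distributions, $\E\sup_{\cU}|\widehat J_N-J|$ has exact order
\[
\min\big\{1,\sqrt{\ln\ln(1/\eta)/N}\big\}.
\]
For a fixed number of index cases, $1/\eta$ is proportional to the population size. The upper bound controls SAA optimal values for arbitrary deterministic control costs and constraints. The lower bound shows that \eqref{eq:main} does not follow from any uniform bound over $\cU$.

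\item Parts (a) and (b) rest on a chaining bound that needs only one-sided approximations: each decision must be nearly dominated, in every scenario, by a member of a small finite set.
\end{enumerate}

\subsection{Related work}

Consistency of the SAA for uncertain control systems is shown in \cite{Phelps,Scagliotti}. The closest nonasymptotic result is \cite{MM}. Since then, Javeed and Milz \cite{JM} have obtained limit theorems without regularization from a Lipschitz estimate in terms of cumulative controls. Aronna, Machado, and Sierra Fonseca \cite{AMS} have obtained rates and limit distributions for regularized problems. Both works fix the horizon and rely on Lipschitz constants of the control-to-state map. We use the order between cumulative controls where \cite{JM} uses their distance. The SAA has also been applied to static interventions on finite contact networks \cite{Babay}. We know of no earlier SAA bound for vaccination schedules that is uniform in the horizon and the population.

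The principle that more vaccination effort means fewer infections is known. Penn and Donnelly \cite{Penn} prove it for multi-group SIR models, and we include a short proof of the version that we need. Rounding in the safe direction is familiar from the learning of one-sided Lipschitz functions \cite{Duetting}. Our chaining argument combines it with the lower-tail bound for nonnegative random variables \cite{Maurer} and with localization by the excess risk \cite{Massart}. Learning without uniform convergence is known in convex stochastic optimization \cite{Shalev}, but we make no convexity assumption on $T$. The minimax lower bound follows the usual packing and change-of-measure scheme \cite{Tsybakov}.

\subsection{Manuscript overview}

Sections~\ref{sec:notation} and~\ref{sec:assumptions} contain notation and assumptions. Section~\ref{sec:rounding} constructs finite sets of dominating controls. They give the rates in section~\ref{sec:rates}, whose optimality is the subject of section~\ref{sec:lower}. Section~\ref{sec:uniform} determines the uniform error. The appendices prove a comparison principle, growth estimates for the SEIR model, and the one-sided chaining bound.

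\section{Notation}
\label{sec:notation}

Capital letters denote cumulative controls, as in $U(t)=\int_0^tu(s)\dd s$. Inequalities between vectors are componentwise. We write $u\preceq\tilde u$ if $U\le\tilde U$ on $[0,t_f]$, and we abbreviate
\[
b\coloneqq\min\{1,\Psi\},\qquad\omega\coloneqq\alpha m\bar u.
\]
The letters $C$ and $\kappa$ stand for large and small positive constants that may change from line to line. They are absolute unless stated otherwise.

An \emph{$\eps$-rounding} is a Borel map $\pi\colon\cU\to\cU$ with finite range such that
\[
T(\pi(u),\xi)+\psi(\pi(u))\le T(u,\xi)+\psi(u)+\eps
\quad\text{for all }(u,\xi)\in\cU\times\Xi.
\]
The cardinality of its range is $|\pi|$. For $\delta\ge0$, a \emph{$\delta$-solution} of \eqref{eq:saa} is a measurable random control $u_N\in\cU$ with $\widehat J_N(u_N)\le\widehat v_N^*+\delta$.

\section{Assumptions on the integrand}
\label{sec:assumptions}

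In sections~\ref{sec:rounding} to~\ref{sec:lower}, the dynamics enter only through two conditions. The first says that vaccinating earlier does no harm.

\begin{assumption}
\label{as:monotone}
The function $T\colon\cU\times\Xi\to[0,1]$ is measurable in $\xi$, and $u\preceq\tilde u$ implies $T(\tilde u,\xi)\le T(u,\xi)$ for all $\xi\in\Xi$.
\end{assumption}

The second says that little remains at stake once nearly everybody is vaccinated.

\begin{assumption}
\label{as:exhaustion}
If $t\in[0,t_f]$ and $u,\tilde u\in\cU$ agree on $(0,t)$, then $|T(u,\xi)-T(\tilde u,\xi)|\le\max_j\e^{-U_j(t)}$ for all $\xi\in\Xi$.
\end{assumption}

\begin{proposition}
\label{prop:seir}
The integrand \eqref{eq:burden} satisfies Assumptions~\ref{as:monotone} and~\ref{as:exhaustion}.
\end{proposition}

The proof is in appendix~\ref{app:comparison}. Assumption~\ref{as:monotone} also covers models that are not differential equations.

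\begin{example}
Let a scenario specify a finite directed contact graph, its initial infectives, a transmission delay in $(0,\infty]$ for each edge, and a threshold for each person. A susceptible person in group $j$ becomes immune when $U_j$ reaches that person's threshold. A person is infected by time $t_f$ exactly when some path from an initial infective arrives by $t_f$ and reaches each of its later vertices before that vertex is vaccinated. Increasing $U$ can only remove such paths. Hence the infected fraction satisfies Assumption~\ref{as:monotone}, although it is generally discontinuous in $u$.
\end{example}

\section{Finite roundings via monotonicity}
\label{sec:rounding}

Without a Lipschitz constant, we cannot approximate $T(u,\cdot)$ from both sides. One side is still available, and it requires few controls.

\begin{theorem}
\label{thm:rounding}
Let Assumption~\ref{as:monotone} hold, and let $\eps\in(0,1]$.
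\begin{enumerate}[nosep]
\item There is a constant $b$-rounding, and there is an $\eps b$-rounding $\pi$ with $\ln|\pi|\le Cm\ln(2+\Psi)\eps^{-3/4}$.
\item If Assumption~\ref{as:exhaustion} also holds, then there is an $\eps$-rounding $\pi$ with $\ln|\pi|\le Cm\ln(2+\omega)\eps^{-3/4}$.
\end{enumerate}
These maps depend only on $\eps$, $m$, $\alpha$, $\bar u$, and $t_f$.
\end{theorem}

The construction slices a control into horizontal layers and pushes each layer toward $t=0$. Layers of relative thickness $h$ raise the cost only by a relative amount of order $h^2$.

\begin{lemma}
\label{lem:layers}
For $\eps\in(0,1]$, there is a Borel map $u\mapsto w$ from $\{u\in\cU\colon\psi(u)\le b\}$ to a finite set $\mathcal W\subset\cU$ such that $u\preceq w$, $\psi(w)\le\psi(u)+\eps b$, and
\[
\ln|\mathcal W|\le Cm\,\eps^{-1/2}\ln\big((2+\Psi)/\eps\big)\ln(2/\eps).
\]
\end{lemma}

\begin{proof}
Let $h\coloneqq\sqrt\eps$, and let $n\ge1$ be the smallest integer with $\Psi(1+h)^{-2(n-1)}\le\eps b$. Then $n\le C\eps^{-1/2}\ln((2+\Psi)/\eps)$. Set $y_k\coloneqq\bar u(1+h)^{-k}$ for $0\le k<n$ and $y_n\coloneqq0$. For $1\le k\le n$, define
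\[
\chi_k(y)\coloneqq\min\Big\{1,\frac{(y-y_k)_+}{y_{k-1}-y_k}\Big\},\quad
\tau_{jk}\coloneqq\int_0^{t_f}\chi_k(u_j)\dd t,\quad
a_{jk}\coloneqq\frac\alpha2(y_{k-1}^2-y_k^2)\tau_{jk}.
\]
On $[0,\bar u]$, we have $y=\sum_k(y_{k-1}-y_k)\chi_k(y)$. Moreover, $\sum_k(y_{k-1}^2-y_k^2)\chi_k(y)$ is the piecewise linear interpolant of $y^2$, which exceeds $y^2$ by at most $(h^2y^2+y_{n-1}^2)/4$. Hence $\sum_{j,k}a_{jk}\le\psi(u)+\eps b/2$.

Let $d\coloneqq mn$. Round each $a_{jk}$ up to the nearest multiple $a_{jk}'$ of $\eps b/(2d)$, and let $\tau_{jk}'\ge\tau_{jk}$ be the corresponding duration. On $(0,t_f)$, put
\[
w_j\coloneqq\sum_{k=1}^n(y_{k-1}-y_k)\mathbf 1_{(0,\tau_{jk}')}.
\]
Then $w\in\cU$, and $\int_0^t\chi_k(u_j)\dd s\le\min\{t,\tau_{jk}'\}$ gives $u\preceq w$. The number $w_j(t)$ is the measure of the union $A$ of those intervals $(y_k,y_{k-1})$ for which $t<\tau_{jk}'$. Since $|A|^2\le\int_A2y\dd y$,
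\[
\psi(w)\le\sum_{j,k}a_{jk}'\le\psi(u)+\eps b\le2b.
\]
Thus $w$ is determined by $d$ nonnegative integers with sum at most $4d/\eps$. There are at most $(5\e/\eps)^d$ such tuples. The map is Borel because each $\tau_{jk}$ is continuous in $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
(a) The map $u\mapsto0$ is a $1$-rounding, and $u\mapsto(\bar u,\dots,\bar u)$ is a $\Psi$-rounding. This proves the first claim. For the second, use Lemma~\ref{lem:layers} if $\psi(u)\le b$. Otherwise $\psi(u)>1\ge T(0,\xi)$, and we map $u$ to $0$.

(b) Let $y\coloneqq\bar u\eps^2/(1+\omega)$ and $t_1\coloneqq1/(\eps y)$. For horizons of length at most $t_1$, the maximal schedule costs at most $(1+\omega)^2\eps^{-3}$. The bound in Lemma~\ref{lem:layers} is then at most $Cm\ln(2+\omega)\eps^{-3/4}$. This settles the case $t_f\le t_1$.

If $t_f>t_1$, let $u_j'\coloneqq\max\{u_j,y\}$ and $u''\coloneqq u'\mathbf 1_{(0,t_1)}$. The two assumptions give
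\[
T(u'',\xi)\le T(u',\xi)+\e^{-1/\eps}\le T(u,\xi)+\eps.
\]
Also, $\psi(u'')\le\psi(u)+(\alpha/2)my^2t_1\le\psi(u)+\eps$. Apply the map from (a) for the horizon $t_1$ to $u''$, and extend the result by zero. Extension by zero preserves the order and the costs, so we obtain a $3\eps$-rounding. Finally, replace $\eps$ by $\eps/3$.
\end{proof}

\section{Convergence rates of optimal values}
\label{sec:rates}

The exponent $3/4$ in Theorem~\ref{thm:rounding} is less than one, which is what the chaining bound in appendix~\ref{app:chaining} requires for the Monte Carlo rate.

\begin{theorem}
\label{thm:rates}
Let $N\in\mathbb N$. Suppose that either
\begin{enumerate}[nosep]
\item Assumption~\ref{as:monotone} holds and $R\coloneqq R_N(\Psi)$, or
\item Assumptions~\ref{as:monotone} and~\ref{as:exhaustion} hold and $R\coloneqq\sqrt{m\ln(2+\omega)/N}$.
\end{enumerate}
Then
\[
0\le v^*-\E[\widehat v_N^*]\le CR
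\qquad\text{and}\qquad
\E|\widehat v_N^*-v^*|\le N^{-1/2}+CR.
\]
Moreover, there is a Borel map $\pi\colon\cU\to\cU$ with finite range, depending only on $N$, $m$, $\alpha$, $\bar u$, and $t_f$, such that every $\delta$-solution $u_N$ satisfies $\E[J(\pi(u_N))]-v^*\le CR+2\delta$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:chaining} with $p=3/4$ to the roundings of Theorem~\ref{thm:rounding}. In case (a), take $\eps_0=b$ and $A=Cm\ln(2+\Psi)$, and use $b\ln(2+\Psi)\le2\ln(1+\Psi)$. In case (b), take $\eps_0=1$, $\pi_0\equiv0$, and $A=Cm\ln(2+\omega)$.
\end{proof}

Case (b) and Proposition~\ref{prop:seir} prove \eqref{eq:main}.

\section{Optimality of the convergence rates}
\label{sec:lower}

The next result shows that the logarithms in Theorem~\ref{thm:rates} cannot be removed under its assumptions.

\begin{theorem}
\label{thm:lower}
For all $m$, $\alpha$, $\bar u$, and $t_f$, there are a finite set $\Xi$ and an integrand satisfying Assumption~\ref{as:monotone} with the following properties for every $N\in\mathbb N$.
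\begin{enumerate}[nosep]
\item For some distribution of $\xi$, we have $v^*-\E[\widehat v_N^*]\ge\kappa R_N(\Psi)$.
\item For every map $\widehat u\colon\Xi^N\to\cU$, there is a distribution of $\xi$ with $\E[J(\widehat u(\xi^1,\dots,\xi^N))]-v^*\ge\kappa R_N(\Psi)$.
\end{enumerate}
If $\Psi$ is replaced by $\min\{\Psi,\omega^2/4\}$, then the integrand can be chosen to satisfy Assumption~\ref{as:exhaustion} as well.
\end{theorem}

In particular, case (b) of Theorem~\ref{thm:rates} is sharp when $\omega\ge2$, $t_f\ge\alpha m/2$, and $N\ge m\ln(2+\omega)$. The proof encodes one bit for each group and each time scale.

\begin{lemma}
\label{lem:packing}
There are a finite set $\cZ$ with $\ln|\cZ|\ge\kappa m\ln(2+\Psi)$, a number $b_0\le0.3$, and controls $w_z\in\cU$, $z\in\cZ$, with the following properties. Each component of each $w_z$ has cost $b_0/m$. If $w_z\preceq u$ for some $z$, then $\psi(u)\ge b_0$. If $w_z\preceq u$ for two different $z$, then $\psi(u)\ge b_0+b/200$.
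\end{lemma}

\begin{proof}
Let $n\coloneqq1+\lfloor\log_{16}(\Psi/b)\rfloor$ and $a_i\coloneqq4^i\bar u\sqrt{b/(16n\Psi)}$, so that $a_n\le\bar u$. Every component of $w_z$ equals $a_n$ on $(0,16^{-n}t_f)$. For $z\in\{0,1\}^{mn}$ and $0\le i<n$, the bit $z_{ji}$ selects one of two profiles for component $j$ on $(16^{-i-1}t_f,16^{-i}t_f)$. The first profile is the constant $2a_i$. The second equals $4a_i$ on the first fifth of the interval and $a_i$ on the rest.

Both profiles cost $15b/(64mn)$, and their difference costs $3b/(32mn)$. Hence $\psi(w_z)=b_0\coloneqq15b/64+b/(16n)\le0.3$. Let $\cZ$ be a maximal set with pairwise Hamming distances at least $mn/4$. Hoeffding's inequality gives $|\cZ|\ge\e^{mn/8}$, and $\psi(w_z-w_{z'})\ge b/50$ for distinct $z,z'\in\cZ$.

The components of $w_z$ are nonincreasing, so they are nonnegative combinations of indicators $\mathbf 1_{(0,t)}$. Thus $w_z\preceq u$ implies $(u-w_z,w_z)_{L^2}\ge0$, that is, $\psi(u)\ge b_0+\psi(u-w_z)$. For $z\ne z'$, one of $\psi(u-w_z)$ and $\psi(u-w_{z'})$ is at least $\psi(w_z-w_{z'})/4$.
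\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Xi\coloneqq\{0,1\}^{\cZ}$, $\cZ(u)\coloneqq\{z\in\cZ\colon w_z\preceq u\}$, and
\[
T(u,\xi)\coloneqq\tfrac12\min\{\xi_z\colon z\in\cZ(u)\},\qquad\min\emptyset\coloneqq1.
\]
Assumption~\ref{as:monotone} holds. Put $p\coloneqq b/100$ and $\delta\coloneqq\min\{1/2,\sqrt{\ln|\cZ|/(4Np)}\}$, so that $\delta p\ge\kappa R_N(\Psi)$. Under $P_0$, the coordinates of $\xi$ are independent with mean $p$. Under $P_z$, the mean of $\xi_z$ is changed to $(1-\delta)p$. We use the same symbols for the laws of the sample.

Under each of these distributions, Lemma~\ref{lem:packing} gives $J(u)\ge b_0+p/2$ if $|\cZ(u)|\ne1$. If $\cZ(u)=\{z\}$, it gives $J(u)\ge b_0+\E[\xi_z]/2$, with equality at $u=w_z$. The $\chi^2$-divergence of $P_z$ from $P_0$ for one sample is at most $2\delta^2p$. By the Cauchy--Schwarz inequality, every event $A$ satisfies
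\begin{equation}
\label{eq:change}
P_z(A)^2\le\e^{2\delta^2Np}P_0(A)\le|\cZ|^{1/2}P_0(A).
\end{equation}

(a) Let $\bar\xi_z$ be the sample mean of $\xi_z$, and let $A_z\coloneqq\{\bar\xi_z\le(1-\delta)p\}$. A binomial variable with $N$ trials and success probability greater than $1/N$ is at least its mean with probability greater than $1/4$ \cite{GM}. Applied to the number of zeros, this gives $P_z(A_z)\ge1/4$; the case $N=1$ is immediate. Thus $P_0(A_z)\ge1/(16|\cZ|)$ by \eqref{eq:change}.

Under $P_0$, we have $v^*-\widehat v_N^*\ge\frac12\max_z(p-\bar\xi_z)$, and the $\bar\xi_z$ are independent. Jensen's inequality in one coordinate $z_0$ yields
\[
\E\max_z(p-\bar\xi_z)\ge\E\max_{z\ne z_0}(p-\bar\xi_z)_+\ge\delta p\,P_0\Big(\bigcup_{z\ne z_0}A_z\Big)\ge(1-\e^{-1/32})\delta p.
\]

(b) The events $\{\cZ(\widehat u)=\{z\}\}$ are disjoint, so one of them has $P_0$-probability at most $1/|\cZ|$. By \eqref{eq:change}, its $P_z$-probability is at most $2^{-1/4}$. Outside this event, $J(\widehat u)-v^*\ge\delta p/2$ under $P_z$.

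For the last claim, carry out the construction on $(0,t_1)$ with $t_1\coloneqq\min\{t_f,\alpha m/2\}$, and let $T$ ignore the control after $t_1$. The Cauchy--Schwarz inequality bounds the integral of each component of $w_z$ by $\sqrt{b_0}<\ln2$. Let $u=\tilde u$ on $(0,t)$. If $U_j(t)\ge\ln2$ for all $j$, then $\cZ(u)=\cZ(\tilde u)$. Otherwise, Assumption~\ref{as:exhaustion} follows from $0\le T\le1/2$.
\end{proof}

\section{Uniform convergence rates for the SEIR model}
\label{sec:uniform}

The roundings of section~\ref{sec:rounding} depend on the form of the cost and of the constraints. A uniform bound over $\cU$ has no such restriction, but it does depend on the population.

In this section and in appendix~\ref{app:growth}, we consider \eqref{eq:seir}--\eqref{eq:burden} with
\begin{equation}
\label{eq:setting}
m=1,\quad\bar u=1,\quad(S,E,I)(0)=(1,\eta,\eta),\quad\xi=(c,\nu,\gamma)\in\Xi=[1/\Gamma,\Gamma]^3,\quad B=3\Gamma,
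\end{equation}
where $\Gamma\ge12$ and $L\coloneqq\ln(1/\eta)\ge3$. Constants may depend on $\Gamma$ and on nothing else.

\begin{theorem}
\label{thm:uniform}
In the setting \eqref{eq:setting}, the following holds for all $N\in\mathbb N$.
\begin{enumerate}[nosep]
\item For every $t_f>0$ and every distribution on $\Xi$,
\[
\E\sup_{u\in\cU}|\widehat J_N(u)-J(u)|\le C\sqrt{\ln\ln(1/\eta)/N}.
\]
\item There is a constant $\eta_0>0$ such that for $\eta\le\eta_0$, $t_f=\ln(1/\eta)$, and some distribution on $\Xi$,
\[
\E\sup_{u\in\cU}|\widehat J_N(u)-J(u)|\ge\kappa\min\big\{1,\sqrt{\ln\ln(1/\eta)/N}\big\}.
\]
\end{enumerate}
\end{theorem}

We first introduce the quantities used in the proof. Let
\[
\theta\coloneqq\e^{-U},\quad X\coloneqq(E,I),\quad Y(t)\coloneqq c\int_0^tI\dd s,\quad y\coloneqq Y(t_f),\quad\rho\coloneqq\gamma/c.
\]
Then $S=\theta\e^{-Y}$, $T=y/(cB)$, and $y\le C$. Let $X^\circ$ solve the equations for $(E,I)$ with $S$ replaced by $\theta$ and with the same initial value. For $s\in[\Gamma^{-2},1]$, define
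\[
q(s)\coloneqq\sqrt{c\nu s+(\nu-\gamma)^2/4},\qquad r(s)\coloneqq q(s)-(\nu+\gamma)/2.
\]
Here $r(s)$ is the growth rate of the infection when $S$ is frozen at $s$. We have $r(\rho)=0$ and $\kappa\le r'\le C$. We extend $r$ by a constant to $s<\Gamma^{-2}$ and set
\[
Z(t)\coloneqq\ln\eta+\int_0^tr(\theta(s))\dd s.
\]
Quantities that belong to a second control $\tilde u$ carry a tilde.

The next lemma shows that the long phase before the outbreak matters only through a few values of $Z$. For $\delta\in(0,1)$, write $\ell\coloneqq\ln(1/\delta)$ and $t_*\coloneqq\min\{t_f,L/\delta\}$. Let $[\,\cdot\,]$ denote the projection onto $[-1/\delta,1/\delta]$.

\begin{lemma}
\label{lem:key}
There is a constant $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $\xi\in\Xi$, $u,\tilde u\in\cU$, and $0=t_0<\dots<t_n=t_*$. Suppose that for each $j\ge1$, the values of $U$ and $\tilde U$ on $[t_{j-1},t_j]$ lie in a common interval of length $2\delta$, and $|[Z(t_j)]-[\tilde Z(t_j)]|\le\delta$. Then $|y-\tilde y|\le\delta\ell^2$.
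\end{lemma}

\begin{proof}
By symmetry, it suffices to show $\tilde y\ge y-\delta\ell^2$, and we may assume $y\ge\delta\ell^2$. We decrease $\delta_0$ whenever needed.

\emph{Step 1: the outbreak window.} Let $\sigma$ be the first time with $Y+\eta\ge\delta^2$, and define $\tau\ge\sigma$ by $Y(\tau)=y-\delta$. By Lemma~\ref{lem:growth}(c), the derivative of $\ln((Y+\eta)/(y-Y))$ is at least $\kappa y$. Hence $\tau\le C(L+\ell)/y$, so that $\tau\le t_*$, and
\[
\tau-\sigma\le W\coloneqq C_1\ell/y
\]
for a constant $C_1$. We have $W\ge\max\{1,1/y\}$ and $\delta W\le C_1/\ell$.

\emph{Step 2: aligning the outbreaks.} We claim that there is $\tilde\sigma\in[0,t_*-(\tau-\sigma)]$ with
\begin{equation}
\label{eq:align}
\begin{gathered}
\tilde X(\tilde\sigma)\ge\e^{-C\delta W}X(\sigma),\qquad\tilde Y(\tilde\sigma)\le C\delta,\\
\tilde U(\tilde\sigma+t)\le U(\sigma+t)+2\delta\quad\text{for }0\le t\le\tau-\sigma.
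\end{gathered}
\end{equation}
If $\sigma=0$, take $\tilde\sigma=0$. Otherwise, let $\sigma\in(t_{j-1},t_j]$. Then $(E+I)(\sigma)\le2\eta+Y(\sigma)\le2\delta^2$, and Lemma~\ref{lem:growth}(c) gives $\theta(\sigma)\ge S(\sigma)\ge\rho+\kappa y$. On $[0,t_j]$, both $\theta$ and $\tilde\theta$ are at least $\theta(\sigma)-2\delta\ge\rho+\kappa y$. Thus $Z$ and $\tilde Z$ have slopes at least $\kappa y$ there. Parts (a) and (b) of Lemma~\ref{lem:growth} now give, on $[0,t_j]$,
\begin{equation}
\label{eq:early}
Y\le C\e^{Z}/y,\qquad\tilde Y\le C\e^{\tilde Z}/y,\qquad\tilde X\ge\exp(-C\e^{\tilde Z}/y^2)\tilde X^\circ.
\end{equation}

Part (c) of that lemma implies $\int_0^\sigma Y\dd t\le C\delta^2/y\le C$. Hence $X^\circ(\sigma)\le CX(\sigma)$ and $\e^{Z(\sigma)}\le C\delta^2$. Conversely, $\delta^2=Y(\sigma)+\eta\le C\e^{Z(\sigma)}/y$. Therefore $|Z(\sigma)|\le3\ell$, and
\begin{equation}
\label{eq:unclipped}
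|Z(t)|\le3\ell+CW\le1/(2\delta)\quad\text{for }\sigma\le t\le\min\{t_j,\sigma+2W\}.
\end{equation}
Since $\delta^2/y^2\le\delta W$, \eqref{eq:early} yields the first two estimates in \eqref{eq:align} for any $\tilde\sigma\le t_j$ with
\begin{equation}
\label{eq:suffices}
\tilde Z(\tilde\sigma)\le Z(\sigma)+C\qquad\text{and}\qquad\tilde X^\circ(\tilde\sigma)\ge\e^{-C\delta W}X^\circ(\sigma).
\end{equation}
On $[\sigma,t_j]$, the slopes of $Z$ and $\tilde Z$ are within $C\delta$ of $a\coloneqq r(\theta(\sigma))\ge\kappa y$. We distinguish two cases.

If $t_j\le\sigma+2W$, then \eqref{eq:unclipped} gives $|Z(t_j)-\tilde Z(t_j)|\le\delta$, so $|Z(\sigma)-\tilde Z(\sigma)|\le C\delta W$. We have $|U-\tilde U|\le2\delta$ on $[0,t_*]$. By Lemma~\ref{lem:growth}(b), $\tilde\sigma=\sigma$ satisfies \eqref{eq:suffices}, and \eqref{eq:align} follows.

If $t_j>\sigma+2W$, then \eqref{eq:unclipped} and the monotonicity of $Z$ give $\tilde Z(t_j)\ge Z(\sigma+2W)-\delta$. Hence
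\[
\tilde Z(t_j-W)\ge Z(\sigma)+aW-C\delta W\ge Z(\sigma)+\kappa\ell.
\]
As $\tilde Z(0)\le Z(\sigma)$, some $\tilde\sigma\le t_j-W$ satisfies $\tilde Z(\tilde\sigma)=Z(\sigma)+2C_0$, with $C_0$ from Lemma~\ref{lem:growth}(b). Then \eqref{eq:suffices} holds, and $\tilde U(\tilde\sigma+t)\le\tilde U(t_j)\le U(\sigma)+2\delta$ for $t\le W$. This proves the claim.

\emph{Step 3: comparison.} On $[0,\tau-\sigma]$, consider an auxiliary epidemic, marked by a star, with control $u(\sigma+\cdot)$ and initial state
\[
S^\star(0)=\e^{-C\delta}S(\sigma),\qquad X^\star(0)=\e^{-C\delta W}X(\sigma).
\]
For large $C$, \eqref{eq:align} allows us to compare it with both restarted epidemics by Lemma~\ref{lem:comparison}. We obtain $Y^\star(t)\le\tilde Y(\tilde\sigma+t)$ and $Y^\star(t)\le Y(\sigma+t)-Y(\sigma)$. The second inequality gives $S^\star(t)\ge\e^{-C\delta}S(\sigma+t)$. Lemma~\ref{lem:growth}(a) with constant $h$ then gives $I^\star(t)\ge\e^{-C\delta W}I(\sigma+t)$. Therefore
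\[
\tilde y\ge Y^\star(\tau-\sigma)\ge\e^{-C\delta W}(y-2\delta)\ge y-C\delta\ell\ge y-\delta\ell^2.\qedhere
\]
\end{proof}

We use two facts from empirical process theory. Let $\mathcal N$ denote covering numbers, and let $Q$ range over probability measures. First, if the members of a $D$-dimensional space of measurable functions are truncated to $[-M,M]$, then the resulting class $\mathcal F$ satisfies
\begin{equation}
\label{eq:vc}
\mathcal N(\mathcal F,L^1(Q),\eps M)\le(C/\eps)^{CD}\quad\text{for }0<\eps<1
\end{equation}
\cite[Lems.\ 2.6.15 and 2.6.18, Thm.\ 2.6.7]{vdVW}. Second, a countable class $\mathcal F$ of measurable $[0,1]$-valued functions satisfies \cite[Thm.\ 2.14.1]{vdVW}
\begin{equation}
\label{eq:dudley}
\E\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^Nf(\xi^i)-\E[f(\xi)]\Big|
\le\frac C{\sqrt N}\sup_Q\int_0^1\sqrt{1+\ln\mathcal N(\mathcal F,L^2(Q),\eps)}\dd\eps.
\end{equation}

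\begin{proof}[Proof of Theorem~\ref{thm:uniform}(a)]
Fix $Q$ and a small $\delta\le\delta_0$. Stopping the vaccination when $U$ reaches $\ell$ changes $T$ by at most $\delta$, by Assumption~\ref{as:exhaustion}. We may thus restrict attention to controls with $U\le\ell$.

Form a grid from $t_*$ and the multiples of $\delta$ in $[0,t_*]$. The \emph{type} of $u$ is the nondecreasing sequence $\lfloor U/\delta\rfloor$ on this grid. There are at most $(L/\delta^2+3)^{\ell/\delta}$ types. Given a type, let $t_1<\dots<t_n$ consist of $t_*$ and the grid points at which the sequence increases. Then $n\le\ell/\delta+1$. Since $\bar u=1$, any two controls of this type satisfy the first hypothesis of Lemma~\ref{lem:key}.

We have $q(s)=q(1)\sqrt{1-\mu(1-s)}$ with $\mu\coloneqq c\nu/q(1)^2\le1$. The binomial series converges geometrically, uniformly in $s\in[\Gamma^{-2},1]$ and $\xi\in\Xi$. Truncation at a degree $D\le C\ln(L/\delta)$ leaves an error of at most $\delta^2/(4L)$. Hence each function $\xi\mapsto Z(t_j)$ is uniformly within $\delta/4$ of an element $z_j^u$ of the fixed space
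\[
\operatorname{span}\{1,\;\nu+\gamma,\;q(1),\;q(1)\mu,\;\dots,\;q(1)\mu^D\}.
\]
By \eqref{eq:vc}, the functions $[z]$ with $z$ in this space can be partitioned into at most $\e^{CD\ell}$ cells of $L^1(Q)$-diameter at most $\delta^5$.

Call two controls equivalent if they have the same type and if $[z_j^u]$ and $[z_j^{\tilde u}]$ share a cell for each $j$. By Markov's inequality, equivalent controls satisfy the hypotheses of Lemma~\ref{lem:key} outside a set of $Q$-measure at most $2n\delta^4\le\delta^2$. Their integrands are therefore within $C\delta\ell^2$ in $L^2(Q)$. The logarithm of the number of equivalence classes is at most $C\delta^{-1}\ell^3\ln L$. Choosing $\delta=\kappa\eps^{5/4}$, we find
\[
\ln\mathcal N(\{T(u,\cdot)\colon u\in\cU\},L^2(Q),\eps)\le C\eps^{-3/2}\ln L\quad\text{for }0<\eps\le1.
\]
Since $T$ is continuous in $u$, we may pass to a countable dense subset of $\cU$ and apply \eqref{eq:dudley}.
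\end{proof}

For the lower bound, we find about $\ln L$ scenarios whose outbreaks can be moved before or after $t_f$ independently of each other.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(b)]
\emph{Step 1: the scenarios.} Let $k\ge2$, and let $1/12=\beta_1<\dots<\beta_k=1/9$ be equally spaced. The scenario $\xi_{(i)}\coloneqq\vartheta_i\cdot(1/(3\beta_i),3,1)$ has growth rate
\[
r_i(s)=\vartheta_i\big(\sqrt{1+s/\beta_i}-2\big).
\]
Choose $\vartheta_i$ so that $\int_0^1r_i(2^{-x})\dd x=1$. The bracket lies in $[1/3,2]$ for $s\in[1/2,1]$. Hence $\vartheta_i\in[1/2,3]$, $\xi_{(i)}\in\Xi$, and $1/6\le r_i\le6$ on $[1/2,1]$. With $\mu_i\coloneqq\vartheta_i/(2\sqrt{\beta_i})\in[3/4,6]$, we set
\[
h_i(x)\coloneqq2^{-x}r_i'(2^{-x})=\mu_i2^{-x/2}(1+\beta_i2^x)^{-1/2}.
\]

\emph{Step 2: a moment problem.} Let $\Phi$ be the set of $1$-Lipschitz functions on $[0,1]$ that vanish at both endpoints. We claim that for a constant $C_2>1$,
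\begin{equation}
\label{eq:cube}
[-C_2^{-k},C_2^{-k}]^k\subset\Big\{\Big(\int_0^1h_i\phi\dd x\Big)_{i=1}^k\colon\phi\in\Phi\Big\}.
\end{equation}
Let $\sum_i|a_i|=1$. The function $G(\zeta)\coloneqq\sum_ia_i\mu_i(1+\beta_i\zeta)^{-1/2}$ is holomorphic for $|\zeta|<9$ and bounded by $18$ for $|\zeta|\le8$. Its Taylor coefficients are $\binom{-1/2}{n}\sum_ia_i\mu_i\beta_i^n$, where $|\binom{-1/2}{n}|\ge2^{-n}$. The Lagrange polynomials for the nodes $\beta_i$ have coefficients of modulus at most $C^k$, because
\[
\prod_{j\ne i}|\beta_i-\beta_j|=\frac{(i-1)!\,(k-i)!}{(36(k-1))^{k-1}}\ge C^{-k}.
\]
They recover each $a_i\mu_i$ from the first $k$ Taylor coefficients. Cauchy's estimate thus gives $\max_{|\zeta|\le1/2}|G|\ge C^{-k}$.

The two-constants theorem \cite[sect.\ 4.3]{Ransford} on $\{|\zeta|<8\}\setminus[1,2]$ provides an absolute $\chi\in(0,1)$ with $\max_{|\zeta|\le1/2}|G|\le18^{1-\chi}\max_{[1,2]}|G|^\chi$. Hence $\max_{[1,2]}|G|\ge C^{-k}$. The function $h\coloneqq\sum_ia_ih_i=2^{-x/2}G(2^x)$ is $C$-Lipschitz, so it has constant sign and modulus at least $C^{-k}$ on an interval of length $C^{-k}$. A tent function of the same sign on this interval gives $\sup_{\phi\in\Phi}\int_0^1h\phi\dd x\ge C_2^{-k}$. The set on the right of \eqref{eq:cube} is compact and convex, so the claim follows by separation.

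\emph{Step 3: the controls.} Let $k\coloneqq\lfloor\ln L/(4\ln C_2)\rfloor$, which is at least $2$ for small $\eta_0$. For $\phi\in\Phi$, define $U(Lx)\coloneqq x\ln2+L^{-1/2}\phi(x)$. Then $u\in\cU$ and $1/2\le\theta\le1$. In scenario $i$, Taylor's theorem gives
\[
Z(t_f)=-L+L\int_0^1r_i\big(2^{-x}\e^{-\phi(x)/\sqrt L}\big)\dd x=-\sqrt L\int_0^1h_i\phi\dd x+O(1).
\]
By \eqref{eq:cube}, for each $\varsigma\in\{-1,1\}^k$ there is such a control $u^\varsigma$ with $Z(t_f)=\varsigma_iL^{1/4}+O(1)$ in scenario $i$, for all $i$.

We now use parts (a) and (b) of Lemma~\ref{lem:growth} and $1/6\le\dot Z\le6$. They give $Y\le C\e^Z$, so $T\le C\exp(-L^{1/4})$ if $\varsigma_i=-1$. If $\varsigma_i=1$, then $Z$ reaches $0$ before $t_f$. Until then, $Y$ and its integral are bounded by $C$, so $I\ge\kappa\e^Z$. Hence $T\ge\kappa$. For small $\eta_0$, we conclude that
\[
\varsigma_i\big(T(u^\varsigma,\xi_{(i)})-T(u^{-\varsigma},\xi_{(i)})\big)\ge\kappa\quad\text{for all $i$ and $\varsigma$}.
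\]

\emph{Step 4: sampling.} Let $\xi$ be uniform on the $k$ scenarios, and let $\widehat p_i$ be their empirical frequencies. Taking $\varsigma_i$ to be the sign of $\widehat p_i-1/k$ gives $2\sup_{\cU}|\widehat J_N-J|\ge\kappa\sum_i|\widehat p_i-1/k|$. A centered binomial variable with variance $v$ has fourth moment at most $3v^2+v$. By H\"older's inequality, its first absolute moment is at least $\frac12\min\{v,\sqrt v\}$. Here $v\ge N/(2k)$, so $\E\sum_i|\widehat p_i-1/k|\ge\frac14\min\{1,\sqrt{k/N}\}$.
\end{proof}

\section{Discussion}

For closed SEIR epidemics with box constraints and a quadratic cost, the number of scenarios needed for a given accuracy, in the units of \eqref{eq:burden}, is bounded independently of the horizon and the population. Evaluating all schedules at once is harder, but in the setting \eqref{eq:setting} only by a factor of order $\ln\ln(1/\eta)$.

Several questions remain. The integrands in Theorem~\ref{thm:lower} are not SEIR burdens, so we do not know whether the logarithm in \eqref{eq:main} is needed for \eqref{eq:seir} itself. Our bounds concern global optimal values and rounded solutions. They do not address the criticality measures studied in \cite{MM}, and we have not optimized the constants. Finally, births can make the burden grow without bound in $t_f$, and our comparison argument does not apply to them. That case requires a different normalization and a different proof.

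\appendix

\section{Comparison principle for closed epidemics}
\label{app:comparison}

For a solution of \eqref{eq:seir}, let $P_j$, $Q_j$, $Y_j$, and $A_j$ be the integrals from $0$ to $t$ of $I_j$, $E_j$, $\lambda_j$, and $\lambda_jS_j$. Let $\Theta_j\coloneqq S_j(0)\e^{-U_j}$ and $\varphi(x)\coloneqq1-\e^{-x}$. Then $Y_j=\sum_lc_{jl}P_l$, $S_j=\Theta_j\e^{-Y_j}$, and
\begin{equation}
\label{eq:integrated}
A_j(t)=\int_0^t\Theta_j\dd\varphi(Y_j),\quad
\dot Q_j=E_j(0)+A_j-\nu_jQ_j,\quad
\dot P_j=I_j(0)+\nu_jQ_j-\gamma_jP_j.
\end{equation}

\begin{lemma}
\label{lem:comparison}
Consider two solutions of \eqref{eq:seir} on $[0,t_f]$ with the same rates $c_{jl}$, $\nu_j$, and $\gamma_j$. If $E_j(0)\le\tilde E_j(0)$, $I_j(0)\le\tilde I_j(0)$, and $\Theta_j\le\tilde\Theta_j$ for all $j$, then $P_j\le\tilde P_j$ for all $j$.
\end{lemma}

\begin{proof}
Let $D(t)\coloneqq\max_j\max_{[0,t]}(P_j-\tilde P_j)_+$ and $f_j\coloneqq\varphi(Y_j)-\varphi(\tilde Y_j)$. Since $Y_j$ is nondecreasing and $\tilde\Theta_j$ is nonincreasing,
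\[
(A_j-\tilde A_j)(t)\le\int_0^t\tilde\Theta_j\dd f_j=\tilde\Theta_j(t)f_j(t)+\int_0^tf_j\dd(-\tilde\Theta_j)\le KD(t),
\]
where $K\coloneqq\max_j\tilde S_j(0)\sum_lc_{jl}$. As $D$ is nondecreasing, \eqref{eq:integrated} gives first $\nu_j(Q_j-\tilde Q_j)\le KD$ and then $D(t)\le K\int_0^tD\dd s$. Hence $D=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seir}]
The integrand is continuous in $\xi$. Adding the equations in \eqref{eq:seir} gives $\gamma_jP_j\le(S_j+E_j+I_j)(0)$, so $0\le T\le1$. Lemma~\ref{lem:comparison} now yields Assumption~\ref{as:monotone}.

By variation of constants, $\gamma_jP_j(t_f)$ equals $\int_0^{t_f}F_j(t_f-s)\dd A_j(s)$ plus a term that does not depend on $u$. Here $F_j\in[0,1]$ is the distribution function of the sum of independent exponential variables with rates $\nu_j$ and $\gamma_j$. If two controls agree on $(0,t)$, then the integrals over $(0,t)$ coincide. Both integrals over $(t,t_f)$ lie between $0$ and $S_j(t)\le S_j(0)\e^{-U_j(t)}$. Dividing by $B\gamma_j$ and summing over $j$ gives Assumption~\ref{as:exhaustion}.
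\end{proof}

\section{Growth estimates for the SEIR model}
\label{app:growth}

We use the notation of section~\ref{sec:uniform}. Both $X$ and $X^\circ$ solve a cooperative linear system
\begin{equation}
\label{eq:linear}
\dot E=cs(t)I-\nu E,\qquad\dot I=\nu E-\gamma I,\qquad0\le s\le1.
\end{equation}
For a positive solution, the ratio $w\coloneqq E/I$ satisfies $\dot w=cs+(\gamma-\nu)w-\nu w^2$. If $w(0)=1$, then the sign of the right-hand side shows that $w\le2\Gamma^2$, and that $w\ge\kappa$ as long as $s\ge\Gamma^{-2}$.

\begin{lemma}
\label{lem:growth}
In the setting \eqref{eq:setting}, the following estimates hold.
\begin{enumerate}[nosep]
\item Let $X_1$ and $X_2$ be positive solutions of \eqref{eq:linear} with coefficients $s_1$ and $s_2$. Suppose that $E_1\le2\Gamma^2I_1$, $X_2(0)\ge X_1(0)$, and $s_2\ge\e^{-h}s_1$ for a nondecreasing Lipschitz function $h\ge0$. Then $X_2\ge\exp(-h-C\int_0^th)X_1$. In particular,
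\[
\exp\Big(-Y-C\int_0^tY\Big)X^\circ\le X\le X^\circ.
\]
\item If $\theta\ge\Gamma^{-2}$ on $[0,t]$, then both components of $\Lambda(t)\coloneqq\ln X^\circ(t)-Z(t)$ have modulus at most a constant $C_0$. If also $\tilde\theta\ge\Gamma^{-2}$ on $[0,t]$, then $|\Lambda(t)-\tilde\Lambda(t)|\le C\max_{[0,t]}|\theta-\tilde\theta|$.
\item On $(0,t_f)$, with $d\coloneqq y-Y$,
\[
\dot Y\ge\kappa(Y+\eta)d\qquad\text{and}\qquad S\ge\rho+\rho d/2-C(E+I)/d.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g\coloneqq\exp(-2\Gamma^3\int_0^th)$, $\underline E\coloneqq g\e^{-h}E_1$, and $\underline I\coloneqq gI_1$. Since $g\e^{-h}$ is nonincreasing, $\dot{\underline E}\le cs_2\underline I-\nu\underline E$. Since $\nu E_1\le2\Gamma^3I_1$,
\[
\dot{\underline I}\le g\big(\nu(1-h)E_1-\gamma I_1\big)\le\nu\underline E-\gamma\underline I.
\]
Thus $(\underline E,\underline I)$ is a subsolution of the cooperative system for $X_2$, and it stays below $X_2$. The special cases follow with $h=Y$ and $h=0$.

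(b) This is a WKB-type estimate. Write $q$ for $q(\theta(\cdot))\ge\kappa$, let $w$ be the ratio for $X^\circ$, and set $p\coloneqq\nu w+(\nu-\gamma)/2$. Then
\[
\dot p=q^2-p^2,\qquad p+q\ge\nu w\ge\kappa,\qquad\ln I^\circ-Z=\int_0^t(p-q).
\]
Hence $\frac{\mathrm d}{\mathrm dt}|p-q|\le-\kappa|p-q|+|\dot q|$. Since $q$ is monotone and bounded, $\int_0^t|p-q|\le C$. Together with $\ln E^\circ=\ln I^\circ+\ln w$, this proves the first claim.

For the second, let $\Delta\coloneqq p-\tilde p$ and $f\coloneqq p+\tilde p-q-\tilde q$. Then $\int_0^t|f|\le C$, $\Delta(0)=0$, and
\[
\dot\Delta=q^2-\tilde q^2-(q+\tilde q+f)\Delta.
\]
Variation of constants gives $|\Delta|\le C\max_{[0,t]}|\theta-\tilde\theta|$ on $[0,t]$. The same equation gives
\[
\int_0^t\big(\Delta-(q-\tilde q)\big)=-\int_0^t\frac{\dot\Delta+f\Delta}{q+\tilde q}.
\]
Because $1/(q+\tilde q)$ is monotone and bounded, integration by parts bounds the modulus of the right-hand side by $C\max_{[0,t]}|\Delta|$. Finally, $|\ln w-\ln\tilde w|\le C|\Delta|$.

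(c) The function $H\coloneqq E+I$ satisfies $\dot H=(S-\rho)\dot Y$, and $S\e^Y$ is nonincreasing. Fix $t$, and evaluate $H$, $S$, $Y$, and $d$ at $t$. Integration over $(0,t)$ and over $(t,t_f)$ gives
\[
H\ge2\eta+S(\e^Y-1)-\rho Y\qquad\text{and}\qquad0\le H+S(1-\e^{-d})-\rho d.
\]
We solve both inequalities for $S$. Since $0<Y,d\le C$, we have $d/(1-\e^{-d})\ge1+d/2$ and $Y/(\e^Y-1)\le1-\kappa Y$. Hence
\[
\rho+\rho d/2-CH/d\le S\le\rho-\kappa Y+H/Y-\kappa\eta/Y.
\]
This contains the second claim. With $Y+d=y$, it also gives $H\ge\kappa(Yd+\eta d/y)\ge\kappa(Y+\eta)d$. The first claim follows from $\dot Y=cI\ge\kappa H$.
\end{proof}

\section{One-sided expectation bounds}
\label{app:chaining}

In this appendix, $\cU$ is any nonempty metric space, $T\colon\cU\times\Xi\to[0,1]$ is measurable in $\xi$, and $\psi\colon\cU\to[0,\infty)$ is arbitrary.

\begin{theorem}
\label{thm:chaining}
Let $A,\eps_0>0$, $p\in(0,1)$, and $\eps_k\coloneqq2^{-k}\eps_0$. Suppose that there are $\eps_k$-roundings $\pi_k$ with $|\pi_0|=1$ and $\ln|\pi_k|\le A2^{pk}$ for $k\ge1$. Let $K$ be the largest integer $k\ge1$ with $4^kA\le N\eps_0$, and let $K=0$ if there is none. With $R\coloneqq\min\{\eps_0,\sqrt{A\eps_0/N}\}$ and a constant $C_p$ that depends only on $p$,
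\[
0\le v^*-\E[\widehat v_N^*]\le C_pR\qquad\text{and}\qquad\E|\widehat v_N^*-v^*|\le N^{-1/2}+C_pR.
\]
Moreover, every $\delta$-solution $u_N$ satisfies $\E[J(\pi_K(u_N))]-v^*\le C_pR+2\delta$.
\end{theorem}

Rounding a nearly optimal decision cannot increase its cost by much in any scenario, and it cannot decrease the mean cost by much. The change in cost therefore has small variance. The proof applies this observation to each link of a chain.

\begin{proof}
The infimum in \eqref{eq:saa} may be taken over the countable union of the ranges of the $\pi_k$, so $\widehat v_N^*$ is measurable. Write $P$ and $P_N$ for the true and empirical means, and let $f_u\coloneqq T(u,\cdot)+\psi(u)$. The choice of $K$ gives $\eps_K\le2R$.

For $1\le k\le K$ and $w$ in the range of $\pi_k$, define
\[
D_{k,w}\coloneqq f_w-f_{\pi_{k-1}(w)}-\inf_\Xi\big(f_w-f_{\pi_{k-1}(w)}\big)\in[0,2].
\]
The infimum is at least $-\eps_{k-1}$, and $J(\pi_{k-1}(w))\ge v^*$. Hence
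\begin{equation}
\label{eq:link}
PD_{k,w}\le J(w)-v^*+2\eps_k.
\end{equation}
If $0\le D\le2$ and $\lambda>0$, then $\e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $P\exp(\lambda(PD-D))\le\exp(\lambda^2PD)$. Set
\[
\lambda_k\coloneqq2^{(1+p)k/2-K-2},\qquad M_k\coloneqq\max_w\big\{(P-P_N)D_{k,w}-\lambda_kPD_{k,w}\big\}.
\]
Then $\sum_{k=1}^K\lambda_k\le1/2$ and $\E\exp(N\lambda_kM_k)\le|\pi_k|$. Jensen's inequality and $4^KA\le N\eps_0$ yield
\[
\E[M_k]+4\lambda_k\eps_k\le\frac{A2^{pk}}{N\lambda_k}+4\lambda_k\eps_k\le5\eps_K2^{-(1-p)k/2}.
\]
Let $w_0$ be the only value of $\pi_0$. It follows that
\[
M\coloneqq\eps_K+(P-P_N)f_{w_0}+\sum_{k=1}^K(M_k+4\lambda_k\eps_k)
\quad\text{satisfies}\quad\E[M]\le C_pR.
\]

Given $u\in\cU$, let $w_K\coloneqq\pi_K(u)$, $w_{k-1}\coloneqq\pi_{k-1}(w_k)$, and $\Delta\coloneqq J(w_K)-v^*\ge0$. Then $J(w_k)\le J(w_K)+2\eps_k$, so \eqref{eq:link} gives $PD_{k,w_k}\le\Delta+4\eps_k$. Since $P-P_N$ annihilates constants, telescoping gives
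\[
(P-P_N)f_{w_K}=(P-P_N)f_{w_0}+\sum_{k=1}^K(P-P_N)D_{k,w_k}\le M-\eps_K+\Delta/2.
\]
Combining this with $\widehat J_N(u)\ge\widehat J_N(w_K)-\eps_K$, we obtain
\[
\widehat J_N(u)\ge v^*+\tfrac12\big(J(\pi_K(u))-v^*\big)-M\quad\text{for all }u\in\cU.
\]
Taking the infimum over $u$ gives $v^*-\E[\widehat v_N^*]\le\E[M]$. Taking $u=u_N$ gives the bound for $\delta$-solutions.

Finally, $\widehat v_N^*\le\widehat J_N(u)$ for each fixed $u$, and $\widehat J_N(u)$ has mean $J(u)$ and variance at most $1/(4N)$. Hence $\E[\widehat v_N^*]\le v^*$ and $\E(\widehat v_N^*-v^*)_+\le1/(2\sqrt N)$. The identity $|x|=2x_+-x$ completes the proof.
\end{proof}

\end{document}
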